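# Optimal Multilevel Group Testing via Spatially Coupled Sparse-graph Codes

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study non-adaptive multilevel group testing, in which at most $K$ of $n$ items are defective and a test reports the number of defective items in its pool, capped at a fixed level $L$. Abdalla, Reisizadeh and Pedarsani recover all but an $\epsilon$ fraction of the defective items with $6C(\epsilon,L)K\log n$ tests. For $K\to\infty$ and $K=o(n)$, we determine to first order the least number of tests for which at most $\epsilon K$ items are misclassified in expectation, and we attain it with decoding time $\mathcal O(K\log n)$. This holds whenever $\epsilon\to0$, $\epsilon\ge n^{-\mathcal O(1)}$ and $\log(1/\epsilon)=o(\min\{K,n/K\})$. The decoder uses lookup tables that are built once, in time polynomial in $\log n$ and $1/\epsilon$. As a consequence, for $L=2$ every fixed $\epsilon$ is reached asymptotically with $0.64K\log n$ tests, where the earlier scheme uses $13.8K\log n$ tests for $\epsilon=10^{-3}$. For $K=n^\theta$ we also obtain exact recovery with high probability.**

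## I. Introduction

In group testing, a few defective items must be located in a large population by testing pools of items. A classical test only says whether its pool contains a defective item. A multilevel test counts the defective items in the pool, but saturates at a level $L$. A scheme is judged by its number of tests, its decoding time, and the number of items it misclassifies.

The subject goes back to Dorfman's work on blood screening [2]; its theory and applications are surveyed in [3]. For multilevel tests, Abdalla, Reisizadeh and Pedarsani [1] gave a non-adaptive scheme with $\mathcal O(K\log n)$ decoding time. Its number of tests is a large multiple of $K\log n$, and the multiple grows as the tolerated error fraction $\epsilon$ decreases.

### A. Our Contributions

Let $L$ be fixed, $K\to\infty$ and $K=o(n)$. Section II defines an explicit threshold $m^*=m^*(n,K,\epsilon,L)$. We prove the following.

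- Suppose that $\epsilon\to0$, $\epsilon\ge n^{-\mathcal O(1)}$ and $\ln(1/\epsilon)=o(K)$. For any fixed $\delta>0$, a scheme with $(1+\delta)m^*$ tests misclassifies at most $\epsilon K$ items in expectation. It decodes in time $\mathcal O(K\log n)$, using tables built in time $(\epsilon^{-1}\log n)^{\mathcal O(1)}$ (Theorem 2).
- If also $\ln(1/\epsilon)=o(n/K)$, every non-adaptive scheme with this guarantee needs $(1-o(1))m^*$ tests (Theorem 3).
- For fixed $\epsilon$, the constant $6C(\epsilon,L)$ of [1] can be replaced by any number above $(\ln 2)/H_L$, where $H_L$ is the largest entropy of a Poisson variable capped at $L$. This constant does not depend on $\epsilon$ (Corollary 1).
- For $K=\lfloor n^\theta\rfloor$, the defective set is recovered exactly with high probability in time $\mathcal O(K\log n)$. One version works at the threshold $m^*$ for $\epsilon=1/K$ and needs tables of polynomial size. A second uses at most twice as many tests, and its time bound includes building the tables (Corollary 2).

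### B. Related Work

Multilevel tests are a case of the semi-quantitative model of Emad and Milenkovic [4]. The closest work is [1], which extends the SAFFRON scheme [5].

For $L=1$ and $K=n^\theta$, Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick [6] found the threshold for exact recovery and attained it in time polynomial in $n$. Cheraghchi and Nakos [7] and Price and Scarlett [8] obtained $\mathcal O(K\log n)$ tests and time by binary splitting. Wang, Gabrys and Guruswami [9] kept this time with about $K\ln n/\ln^22$ tests, and asked how far the constant can be reduced. Both parts of Corollary 2 reduce it. Recent papers on tests with a one-bit threshold outcome give thresholds for regular designs and decoders running in time polynomial in $n$ [10]–[12]. We know of no published scheme that attains the optimal constant for multilevel tests with $L\ge2$.

Several of our tools come from this literature. Spatial coupling, followed by a clean-up phase analyzed through expansion, is the strategy of [6], [11]. Those papers also evaluate integrals analogous to Lemma 1. Our preliminary stage is the splitting method of [7], [8], and the bookkeeping in our clean-up follows expander decoding [13]. The converse extends Aldridge's argument on disguised items [14]. What we add is a way to apply coupling to short blocks of the item labels, so that the decoder handles only $\mathcal O(K)$ candidates per block and loses nothing to first order in the number of tests.

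### C. Notation

We write $[i]=\{1,\dots,i\}$ and $x\wedge y=\min\{x,y\}$. The logarithm $\log$ is binary. Entropies are in nats, and $\mathrm{ent}(x)$ is the binary entropy function. Implied constants may depend on all fixed parameters, except that the constant in $\mathcal O(\delta)$ depends only on $L$.

## II. Problem Statement

The defective set is an arbitrary $S\subseteq[n]$ with $|S|\le K$. A scheme consists of a random matrix $\mathbf A\in\{0,1\}^{m\times n}$, chosen independently of $S$, and a decoder. The decoder receives

$$y_j=\Big(\sum_{i\in S}A_{ji}\Big)\wedge L,\qquad j\in[m],\tag{1}$$

and returns a set $\hat S$. The scheme has *error floor* $\epsilon$ if $\mathbb E|\hat S\triangle S|\le\epsilon K$ for every such $S$. Unless stated otherwise, $L$ and $\alpha>0$ are fixed and

$$K\to\infty,\quad K/n\to0,\quad \epsilon\to0,\quad \epsilon\ge n^{-\alpha},\quad \ln(1/\epsilon)=o(K).\tag{2}$$

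Time is counted in operations on words of $\mathcal O(\log n)$ bits. The random choices that define $\mathbf A$, such as edges, item labels and the inverse labeling, are stored and can be read in constant time. Generating them is not part of decoding. Our decoder also uses two tables that depend only on the parameters, and we report their construction time separately.

For $\lambda>0$, define

$$H(\lambda)=\text{entropy of }\mathrm{Poi}(\lambda)\wedge L,\quad p(\lambda)=\Pr(\mathrm{Poi}(\lambda)\ge L),\quad G(\lambda)=\lambda\ln\frac1{p(\lambda)}.\tag{3}$$

Both $H$ and $G$ are positive and continuous, and they vanish at $0$ and $\infty$. Let $H_L$ and $G_L$ be their maxima. Define

$$\Phi(a,b)=\inf\Big\{\sum_jc_j:\ \sum_jc_jH(\lambda_j)\ge a,\ \ \sum_jc_jG(\lambda_j)\ge b\Big\},\tag{4}$$

where the infimum is over finite families of positive numbers $c_j,\lambda_j$. The function $\Phi$ is monotone, homogeneous and subadditive, and

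$$\max\{a/H_L,\ b/G_L\}\le\Phi(a,b)\le a/H_L+b/G_L.\tag{5}$$

It is therefore Lipschitz. If $\lambda^*$ maximizes $H$, then $\Phi(a,b)=a/H_L$ whenever $b/a\le G(\lambda^*)/H_L$. From now on,

$$a=\ln(n/K),\qquad b=\ln(1/\epsilon),\qquad m^*=K\,\Phi(a,b).$$

## III. Review of Sparse-graph Codes for Multilevel Group Testing

In [1], the items are the left nodes of a sparse bipartite graph. Each right node is a bundle of $6\log n$ tests, in which adjacent items take part according to binary signatures. A peeling decoder identifies a defective item at a right node that has at most $2L$ defective neighbors, once the others are known.

**Theorem 1.** *[1] For fixed $\epsilon>0$, this scheme uses $6C(\epsilon,L)K\log n$ tests and finds at least $(1-\epsilon)K$ of $K$ defective items with probability $1-\mathcal O(K/n^2)$.*

We do not use Theorem 1 in our proofs. We keep the graph and the bundles, but a bundle will have constant size and carry a single code symbol. Each decision then combines weak evidence from many bundles, so a bundle is useful even when it cannot be resolved by itself.

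## IV. Main Results

We describe the algorithm, analyze it, prove the matching lower bound, and then derive the two corollaries.

### A. Layered Algorithm for Multilevel Group Testing

Consider a test with $\lambda$ defective items on average, of which $\tau\in(0,\lambda]$ on average are still unknown. We call $\lambda$ its *load*. Let $Z\sim\mathrm{Poi}(\lambda-\tau)$ and $U\sim\mathrm{Poi}(\tau)$ be independent. For $x\in\{0,1\}$, let $P_x$ be the law of

$$\big(Z\wedge L,\ (Z+U+x)\wedge L\big),$$

and let $I_\lambda(\tau)=\mathrm{KL}(P_1\|P_0)$. The first lemma says that decoding items successively extracts all the entropy of the test.

**Lemma 1.** $\int_0^\lambda I_\lambda(\tau)\,d\tau=H(\lambda)$.

*Proof:* For an integer $j$, let $\pi_0$ and $\pi_1$ be the laws of $U\wedge j$ and $(U+1)\wedge j$. Let $e_j(\tau)$ be the entropy of $\pi_0$, and let $k_j(\tau)=\mathrm{KL}(\pi_1\|\pi_0)$. Both vanish for $j\le0$. We have $d\pi_0/d\tau=\pi_1-\pi_0$, and $\pi_1$ has entropy $e_{j-1}$. Hence $e_j'=k_j+e_{j-1}-e_j$.

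Put $F(\tau)=\mathbb E\,e_{L-Z}(\tau)$. Differentiating the law of $Z$ contributes $\mathbb E[e_{L-Z}-e_{L-Z-1}]$, so $F'=\mathbb E\,k_{L-Z}=I_\lambda$. Finally, $F(0+)=0$ and $F(\lambda)=H(\lambda)$. ■

**Constants.** Fix $\delta\in(0,1/12)$. We make the following choices in order.

*1) Loads.* For a list $\lambda_1,\dots,\lambda_J$, with repetitions allowed, let $\mu$, $h$ and $g$ be the averages of $1/\lambda_j$, $H(\lambda_j)/\lambda_j$ and $\ln(1/p(\lambda_j))$. Choose the list so that

$$t:=\max\{a/h,\ b/g\}\quad\text{satisfies}\quad \mu t\le(1+\delta)\Phi(a,b).\tag{6}$$

To do so, take a nearly optimal family in (4) and use $\lambda_j$ with a rational frequency nearly proportional to $c_j\lambda_j$. By homogeneity, continuity and compactness, finitely many lists serve all pairs $(a,b)$. We may thus regard the list as fixed.

*2) Scores.* Each $I_\lambda$ is nonnegative and continuous on $(0,\lambda]$. By Lemma 1, there is an integer $w$ for which the average of $I_{\lambda_j}(i\lambda_j/w)$ over $(i,j)\in[w]\times[J]$ is at least $(1-\delta/2)h$. For each type $(i,j)$, consider $P_0,P_1$ with $\lambda=\lambda_j$ and $\tau=i\lambda_j/w$. Truncate $\ln(P_1/P_0)$ from below, subtract a small constant and round down. This gives a rational-valued function $\varphi_{ij}$, set to zero off the support of $P_0$, such that

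$$\mathbb E_{P_0}e^{\varphi_{ij}}\le1,\qquad \frac1{wJ}\sum_{i,j}\mathbb E_{P_1}\varphi_{ij}\ge(1-\delta)h.\tag{7}$$

*3) Tolerances.* Let $\beta=\max|\varphi_{ij}|$ and $p_{\min}=\min_jp(\lambda_j)$. Choose $\gamma\in(0,1/10)$ with

$$7\gamma\beta\le\delta h,\qquad \mathrm{ent}(5\gamma)+5\gamma\ln(1/p_{\min})\le\delta g/2.\tag{8}$$

Put $B=\lceil w/\delta\rceil$ and $r=\lceil1/\delta\rceil$. Take an integer $q$ with $q^{\gamma/r}\ge2e^h$. A last constant $\Delta$ is fixed in Lemma 5. Raising $K$ by less than $B$, we assume that $B$ divides $K$.

**Growing parameters.** Set

$$D_0=\max\{b,\ \delta^{-1}\ln t\}/g,\qquad T=\lfloor t/D_0\rfloor,$$

so that $T\ge1$ for large $n$. Let $D$ be the least multiple of $wJ$ with $(1-6\delta)D\ge t/T$. Let $M=2^R$ be the least power of two that is at least $e^{\delta gD}$. Put

$$Q=\big\lceil (n/(KM))^{1/T}\big\rceil,\qquad \eta=e^{-(1-\delta)gD}.$$

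Then $D\to\infty$ and $D=\mathcal O(b+\ln\ln n)$. We also have $a/T\le(1-6\delta)hD$, $b\le(1-6\delta)gD$ and $\ln T\le\delta gD$. Consequently

$$TD\le(1+\mathcal O(\delta))t,\qquad Q\le2e^{(1-6\delta)hD},\qquad TD\eta=o(\epsilon).\tag{9}$$

Choose codewords $\mathbf c_1,\dots,\mathbf c_Q\in\mathbb Z_q^D$ such that any two agree in at most $\gamma D/r$ coordinates. A greedy choice succeeds, because each word excludes at most $2^Dq^{D-\gamma D/r}\le q^De^{-hD}$ words.

**Measurement matrix.** Label the items by a uniformly random injection into

$$\big([K]\times\{0,1\}^R\big)\times[Q]^T.$$

The first part of a label is its *root*, and the other $T$ entries are its *digits*. Split $[K]$ into $B$ equal parts. This gives each label, and each prefix of a label, a *class* in $[B]$. The matrix consists of a splitting stage and $T$ layers, with independent random choices throughout.

The *splitting stage* has $2R$ rounds of $8K$ tests. In round $i$, every prefix in $[K]\times\{0,1\}^{i\wedge R}$ places all its items in one uniformly random test.

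In *layer* $\ell$, the left nodes are the prefixes made of a root and $\ell-1$ digits. The right nodes are arranged in $B+w-1$ *positions*. Each position has $D/w$ *rows*, shared equally among $\lambda_1,\dots,\lambda_J$. A row of load $\lambda$ has $\lceil wK/(Bq\lambda)\rceil$ right nodes, and each right node is a bundle of $q$ tests indexed by $\mathbb Z_q$.

A left node $v$ of class $s$ has one edge into every row of positions $s,\dots,s+w-1$. These edges are indexed by $d\in[D]$, in the same way for all classes. Edge $d$ goes to a uniformly random right node of its row and carries a uniform shift $\sigma_{v,d}\in\mathbb Z_q$. An item with prefix $v$ and next digit $u$ joins test $c_u(d)+\sigma_{v,d}$ of that right node. We call these the $D$ *tests of $(v,u)$*. If edge $d$ goes to position $s+i-1$ and has load $\lambda_j$, we write $\varphi_d=\varphi_{ij}$.

**Decoder.** Start with the list $[K]$. In each of the first $R$ splitting rounds, replace every entry by its two extensions. In each of the $2R$ rounds, then delete the entries whose test has result zero. This leaves a list of roots.

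The layers are decoded in order. In a layer, the two passes below compute a set $\hat X_v\subseteq[Q]$ for each listed node $v$. The next list is $\{(v,u):u\in\hat X_v\}$. Whenever a rule would return more than $r$ digits, it returns the empty set instead.

*Pass 1 (successive decoding).* Let $n_s$ be the number of listed nodes of class $s$, with $n_s=0$ for $s\notin[B]$. For $2-w\le s\le B+w-1$, simulate $\max\{K/B-n_s,0\}$ *phantom* defective items of class $s$. Each falls in a uniformly random test of every existing row at positions $s,\dots,s+w-1$. The phantoms bring all rows to their nominal load.

Process the classes $s=1,\dots,B$ in order. The *view* of a listed node $v$ of class $s$ records a pair $(z,y)$ for each edge $d$ and symbol $x\in\mathbb Z_q$. The pair describes test $x+\sigma_{v,d}$ of the right node of that edge:

- $z$ counts the phantoms and the estimates $(v',u')$, $u'\in\hat X_{v'}$, of classes below $s$ in the test, capped at $L$;
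- $y$ is the test result plus the number of all phantoms in the test, capped at $L$.

The *score* of a digit $u$ is the sum over $d$ of $\varphi_d$, evaluated at the pair for $(d,c_u(d))$. Let $\hat X_v$ be the set of digits with score at least $(1-3\delta)hD$.

*Pass 2 (clean-up).* The phantoms are now discarded.

**Definition 1.** A right node is *crowded* if it has more than $\Delta$ listed neighbors. A test is *unexplained for $v$* if its right node is not crowded and its result exceeds the number of current estimates $(v',u')$ with $v'\ne v$ in the test.

Perform $\lceil2gD\rceil$ rounds. In each round, simultaneously for all listed $v$, replace $\hat X_v$ by the set of digits $u$ for which more than $3\gamma D$ tests of $(v,u)$ are unexplained for $v$.

After layer $T$, output the items whose labels are listed. If there are more than $2K$ of them, or if the running time ever exceeds a sufficiently large constant times $KTD$, output the empty set.

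Each of the two decision rules maps a string of $\mathcal O(D)$ bits to at most $r$ digits, and it is the same for all nodes and layers. These two maps are the lookup tables. They and the code can be built in time $e^{\mathcal O(D)}$.

**Example 1.** Let $L=2$ and $q=3$. Suppose that three listed nodes $v,v',v''$, with one defective item each, meet at an uncrowded right node and use tests $0,0,2$. The results are $(2,0,1)$. Correct estimates at $v'$ and $v''$ account for $(1,0,1)$. Only test $0$ is unexplained for $v$, which reveals its symbol on this edge. With $L=1$ the results would be $(1,0,1)$, and that symbol would be hidden. In general a symbol is hidden with probability about $p(\lambda)$, which is how $G$ enters the threshold.

### B. Analysis

Our main theorem gives the number of tests and the running time of this scheme.

**Theorem 2.** *Fix $\delta>0$ and assume (2). For all large $n$, there is a non-adaptive scheme with error floor $\epsilon$ and $m\le(1+\delta)m^*$ tests. It outputs at most $2K$ items, in worst-case time $\mathcal O(m^*)=\mathcal O(K\log n)$. Its tables are built in time $(\epsilon^{-1}\ln n)^{C}$, where $C$ depends only on $L$ and $\delta$.*

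The proof uses five lemmas. Fix $S$ and put

$$\xi=\max\{1/D,\ \sqrt{b/K}\},$$

so that $\xi\to0$ and $\xi K\to\infty$. The *weight* of a prefix is the number of defective items whose labels extend it. A prefix is *occupied* if its weight is positive and *light* if its weight is at most $r$. Let $N$ be the number of defective items whose root is not light.

**Lemma 2.** *We have $\mathbb EN\le\eta K$. With probability $1-o(\epsilon)$, all of the following hold:*

1. *$N\le K/D$.*
2. *Each class has at most $K/B+\xi K$ defective items.*
3. *At most $\xi K$ defective items share their root with another defective item.*
4. *The splitting stage takes time $\mathcal O(KD)$ and lists all occupied roots and at most $\xi K$ other roots.*

*Proof:* A given defective item shares its root with $r$ others with probability at most $\binom Kr(KM)^{-r}\le M^{-r}\le\eta$. This bounds $\mathbb EN$, and 1) follows from Markov's inequality and (9). By Hoeffding's inequality for sampling without replacement, 2) fails with probability at most $Be^{-2\xi^2K}\le B\epsilon^2$.

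Reveal the defective labels one at a time. Each falls on an already occupied root with conditional probability at most $1/M$. If 3) fails, this happens at least $\xi K/2$ times, which has probability at most $(2e/(\xi M))^{\xi K/2}=e^{-\omega(D)}$.

For 4), note that occupied entries are never deleted. Let $f_i$ count the unoccupied entries after round $i$, and put $f_0=0$. Given the past, $f_i$ is stochastically dominated by $\mathrm{Bin}(2(K+f_{i-1}),1/8)$. Thus $\mathbb E[e^{f_i}\mid\text{past}]\le e^{(K+f_{i-1})/2}$, and induction gives

$$\mathbb E\exp\Big(f_i+\tfrac12\sum_{j<i}f_j\Big)\le e^{iK/2}.$$

Hence $\sum_{i\le2R}f_i\le4RK$ except with probability $e^{-RK}$. Since $R=\Theta(D)$, this gives the time bound.

Given the tests of the occupied roots, the unoccupied roots survive the last $R$ rounds independently, each with probability at most $M^{-3}$. If $f_R\le4RK$, more than $\xi K$ survive with probability at most $(4eR/(\xi M^3))^{\xi K}=e^{-\omega(D)}$. ■

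Now consider one layer, and condition on the labels and on all earlier stages. Let $X_v$ be the set of next digits of the defective items with prefix $v$. Call a node *simple* if it is listed and has weight one. Let $\Lambda$ be the set of nodes that are listed or occupied but are not simple.

**Definition 2.** The state before a layer is *regular* if parts 1) and 2) of Lemma 2 hold, at most $2\xi K$ defective items lie outside simple nodes, and at most $(r+1)\xi K$ listed nodes are unoccupied.

In a regular state, $|\Lambda|=\mathcal O(\xi K)$ and there are at most $2K$ listed nodes. In every class, including those outside $[B]$, the simple nodes and phantoms together number $K/B\pm\mathcal O(\xi K)$. Lemmas 3–6 hold uniformly over regular states. Let $C_0$ be a constant such that each row has at least $K/C_0$ right nodes.

For a set $W$ of listed nodes, let $\Gamma(W)$ be the set of listed nodes $v$ with more than $\gamma D$ edges ending at right nodes adjacent to $W\setminus\{v\}$.

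**Lemma 3.** *With probability $1-e^{-\omega(D)}$, every $W$ with $|W|\le5\xi K$ satisfies $|\Gamma(W)|\le|W|/2$.*

*Proof:* Suppose that $W$ violates the claim. Take its union with $\lfloor|W|/2\rfloor+1$ nodes of $\Gamma(W)$. The union has some size $i\le2|W|$, and at least $\gamma Di/4$ of its edges share a right node with another of its edges. When its $iD$ edges are revealed in order, at least $\gamma Di/8$ therefore land on a right node that was already hit. Each edge does so with conditional probability at most $C_0i/K$. The failure probability is thus at most

$$\sum_{1\le i\le10\xi K}\Big[\frac{2eK}{i}\,2^D\Big(\frac{C_0i}{K}\Big)^{\gamma D/8}\Big]^i.$$

The bracket is at most $2eC_02^D(10C_0\xi)^{\gamma D/8-1}=e^{-\omega(D)}$. ■

The *clean view* of a simple node is the view it would have if $\Lambda$ and its items were removed and all simple nodes of earlier classes were estimated correctly, with the same phantoms. A simple node $v$ is *robust* if the rule of Pass 1 returns $X_v$ on every view that differs from the clean view on at most $2\gamma D$ edges.

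**Lemma 4.** *With probability $1-o(\eta)$, at most $\xi K$ simple nodes are not robust.*

*Proof:* For a node with true digit $u$, define an *ideal view* in which all pairs are independent. On edge $d$, the pair at symbol $c_u(d)$ has law $P_1$ and the others have law $P_0$, with the parameters of that edge.

By (7) and Hoeffding's inequality, the ideal score of $u$ is at least $(1-2\delta)hD$ except with probability $e^{-\Omega(D)}$. For $u'\ne u$, let $Y_{u'}$ be the part of its score from the edges where $c_{u'}(d)\ne c_u(d)$. Then $\mathbb Ee^{Y_{u'}}\le1$. By (9) and a union bound, all $Y_{u'}$ are below $(1-5\delta)hD$ except with probability $2e^{-\delta hD}$. So the ideal view has both properties except with probability $e^{-cD}$, for a constant $c>0$.

Fix a constant $k$ and $k$ distinct simple nodes. In a given row of load $\lambda$, those that have an edge there choose distinct right nodes with probability $1-o(1)$. The other simple nodes and phantoms in that row choose tests independently and uniformly. There are $(1+o(1))K/B$ of them in each of $w$ classes, and $(1+o(1))wK/(B\lambda)$ tests. Their counts, by class, in the at most $kq$ viewed tests therefore converge in total variation to independent $\mathrm{Poi}(\lambda/w)$ variables. At position $s+i-1$, exactly $w-i$ of the classes present precede class $s$. Hence the joint law of the clean views in this row is within $o(1)$ of that of independent ideal views.

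The rows are independent, so we may couple the clean and ideal views row by row. The coupling fails in more than $\gamma D$ rows with probability at most $2^{kD}o(1)^{\gamma D}=e^{-\omega(D)}$.

Suppose it fails in at most $\gamma D$ rows. Then a node whose ideal view has both properties is robust. Indeed, altering $3\gamma D$ edges changes a score by at most $6\gamma\beta D$, and the edges where two codewords agree contribute at most $\gamma\beta D$. By (8), these amounts total at most $\delta hD$.

Thus all $k$ nodes fail to be robust with probability at most $2e^{-ckD}$ for large $n$. Apply Markov's inequality to the number of $k$-sets of such nodes. The probability that more than $\xi K$ nodes are not robust is at most

$$2e^{-ckD}\binom Kk\Big/\binom{\lceil\xi K\rceil}k\le2(2D)^ke^{-ckD}.$$

Since $c$ does not depend on $k$, we may take $k>2g/c$. ■

Call a light listed node $v$ *bad* if one of the following holds.

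(i) More than $\gamma D$ of its edges end at right nodes that are crowded or adjacent to $\Lambda\setminus\{v\}$.

(ii) For some $u\in X_v$, at most $5\gamma D$ tests of $(v,u)$ contain fewer than $L$ defective items from simple nodes other than $v$.

Let $\mathcal B$ be the set of bad nodes.

**Lemma 5.** *If $\Delta$ is a sufficiently large constant, then $\mathbb E|\mathcal B|=\mathcal O(\eta K)$.*

*Proof:* The right node of a given edge has at most $2C_0$ other listed neighbors in expectation. So the edge counts toward (i) with probability at most $2C_0/\Delta+o(1)$, independently over the edges of $v$. Hence (i) has probability at most $2^D(3C_0/\Delta)^{\gamma D}\le\eta$ for large $\Delta$.

On an edge of load $\lambda$, the test of $(v,u)$ contains at least $L$ defective items from other simple nodes with probability at most $p(\lambda)+o(1)$. These events are also independent. A union bound over $u$ and over the exceptional edges bounds the probability of (ii) by

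$$r\binom D{\lfloor5\gamma D\rfloor}p_{\min}^{-5\gamma D}e^{-gD+o(D)},$$

which is at most $\eta$ by (8). ■

Say that the layer *succeeds* if the conclusions of Lemmas 3 and 4 hold and $|\mathcal B|\le K/D$. From a regular state, this has probability $1-\mathcal O(D\eta)$. A listed node is *wrong* if $\hat X_v\ne X_v$.

**Lemma 6.** *A successful layer is decoded in time $\mathcal O(KD)$ and ends with at most $2|\mathcal B|+\eta K$ wrong light nodes.*

*Proof:* Let $F_0$ be the set of wrong simple nodes after Pass 1, ordered by class. Let $W$ be an initial segment of $F_0$ with $|W|\le5\xi K$. If $v\in W$ lies outside $\mathcal B\cup\Gamma(W)$, its view differs from its clean view on at most $2\gamma D$ edges, so $v$ is not robust. Therefore $|W|\le2\xi K+|W|/2$, that is, $|W|\le4\xi K$. No initial segment can have size $\lfloor4\xi K\rfloor+1$, and so $|F_0|\le4\xi K$.

For $i\ge1$, let $F_i$ be the set of wrong light nodes after round $i$ of Pass 2. We claim that

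$$F_{i+1}\subseteq\mathcal B\cup\Gamma(F_i)\qquad(i\ge0).$$

Take a light listed node $v\notin\mathcal B\cup\Gamma(F_i)$. On all but $2\gamma D$ of its edges, the right node is uncrowded and every other listed or occupied neighbor is a correctly estimated simple node. On such an edge, a test is unexplained for $v$ exactly when it contains a defective item of $v$ and fewer than $L$ defective items of other nodes.

A digit in $X_v$ thus has more than $5\gamma D-2\gamma D=3\gamma D$ unexplained tests. Any other digit has at most $2\gamma D+r\cdot\gamma D/r=3\gamma D$. This proves the claim. Induction with Lemma 3 now gives $|F_i|\le4\xi K$ and

$$|F_i|\le2|\mathcal B|+2^{-i}K.\tag{10}$$

At $i=\lceil2gD\rceil$ this is the asserted bound.

Pass 1 takes time $\mathcal O(KD)$ if we keep counters for each test and update them after each class. For Pass 2, store at each listed node the $qD$ bits that mark its unexplained tests. They occupy $\mathcal O(1)$ words. Initializing them and performing the first round takes time $\mathcal O(KD)$. In later rounds, look up only the nodes whose bits have changed.

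A changed estimate affects $D$ right nodes, and each uncrowded one has at most $\Delta$ listed neighbors. It therefore causes $\mathcal O(D)$ work. A node that changes in round $i+1\ge2$ belongs to $F_i\cup F_{i+1}$ or is not light. By (10) and the bounds $|\mathcal B|,N\le K/D$, there are $\mathcal O(K)$ changes over all $\mathcal O(D)$ rounds. ■

*Proof of Theorem 2:* Each layer has

$$(B+w-1)\,\frac Dw\cdot\frac{wK}B\,\mu\,(1+o(1))\le(1+\delta+o(1))KD\mu$$

tests. The splitting stage has $16KR=\mathcal O(\delta)m^*$ tests, because $g\le G_L\mu$. By (6) and (9), $m\le(1+\mathcal O(\delta))m^*$. The time limit is $\mathcal O(KTD)=\mathcal O(m^*)$, and the tables take time $e^{\mathcal O(D)}\le(\epsilon^{-1}\ln n)^C$.

It remains to bound the error. Consider the decoder without its two cutoffs, and let $E_\ell$ be the number of wrong light nodes at the end of layer $\ell$. Call the run *good through $\ell$* if the events of Lemma 2 hold, layers $1,\dots,\ell$ succeed, and $r\sum_{j\le\ell}E_j\le\xi K$.

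In that case the next state is regular. A defective item outside the simple nodes either shares its root or was lost at a wrong simple node, so there are at most $2\xi K$ of them. For $\ell\ge1$, each unoccupied listed node is the child of a wrong node, so there are at most $r(E_\ell+N)\le(r+1)\xi K$ of them. For $\ell=0$, Lemma 2 gives this bound.

Let $\Sigma$ be the sum of $E_\ell$ over those $\ell$ for which the run is good through $\ell-1$ and layer $\ell$ succeeds. Lemmas 5 and 6 give $\mathbb E\Sigma=\mathcal O(T\eta K)$. Since $1/\xi\le D$, the run fails to be good through $T$ with probability at most

$$o(\epsilon)+\mathcal O(TD\eta)+\Pr(r\Sigma>\xi K)=o(\epsilon).$$

A run that is good through $T$ triggers neither cutoff. It misses at most $N+r\Sigma$ defective items and outputs at most $r(\Sigma+N)$ other items. With the cutoffs, every run makes at most $3K$ errors. Hence

$$\mathbb E|\hat S\triangle S|=\mathcal O(T\eta K)+o(\epsilon K)=o(\epsilon K).$$

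Rescaling $\delta$ completes the proof. ■

### C. Lower Bound

The next theorem places no restriction on the matrix or on the running time.

**Theorem 3.** *Assume (2) and $\ln(1/\epsilon)=o(n/K)$. Every non-adaptive scheme with error floor $\epsilon$ has $m\ge(1-o(1))m^*$.*

*Proof:* We use two known facts. The total variation distance between $\mathrm{Bin}(s,\pi)$ and $\mathrm{Poi}(s\pi)$ is at most $\pi$ [15]. Under a product measure, the probability of an intersection of increasing events is at least the product of their probabilities [16].

We may assume that $m\le m^*$, so $m=o(n)$. We may also replace any output of more than $2K$ items by the empty set, since this only reduces the error when $|S|\le K$.

Fix $\delta\in(0,1)$, and make each item defective independently with probability $\pi=(1-\delta)K/n$. The event $|S|>K$ has probability $e^{-\Omega(K)}$. By the Cauchy–Schwarz inequality, it contributes $o(\epsilon K)$ to the expected error. So some deterministic matrix and decoder have $\mathbb E|\hat S\triangle S|\le2\epsilon K$. Discard empty tests, let $s_j$ be the size of test $j$, and put $\lambda_j=\pi s_j$.

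Fano's inequality for each item, together with concavity, gives

$$I(S;\mathbf y)\ge n\,\mathrm{ent}(\pi)-n\,\mathrm{ent}(2\epsilon K/n)\ge(1-\delta-o(1))Ka.$$

The entropy of $y_j$ is $H(\lambda_j)+o(1)$, uniformly in $j$. Hence

$$\sum_jH(\lambda_j)\ge(1-\delta)Ka-o(K(a+b)).\tag{11}$$

Next, call a test *large* if $s_j>L$, and for such a test put $p_j=\Pr(\mathrm{Bin}(s_j-1,\pi)\ge L)$. There are $n'\ge n-Lm=(1-o(1))n$ items that occur only in large tests. Such an item $i$ is *disguised* if each of its tests contains at least $L$ other defective items. This event has probability at least $\prod_{j\ni i}p_j$. It is independent of the status of $i$, and when it occurs, $\mathbf y$ does not depend on that status. The decoder therefore errs on $i$ with probability at least $\pi\prod_{j\ni i}p_j$. By Jensen's inequality,

$$2\epsilon K\ge\pi n'\exp\Big(-\frac1{\pi n'}\sum_{j\text{ large}}\lambda_j\ln\frac1{p_j}\Big).$$

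We claim that $\lambda_j\ln(1/p_j)\le G(\lambda_j)+o(1)$ uniformly over large tests. On compact subsets of $(0,\infty)$, this follows from Poisson approximation. For $\lambda_j\le1/2$ we have $p_j\ge\frac12(\lambda_j/(2L))^L$, and for large $\lambda_j$ we have $1-p_j\le e^{-\Omega(\lambda_j)}$. So the left side is uniformly small near both ends, which proves the claim. It follows that

$$\sum_jG(\lambda_j)\ge(1-\delta)Kb-o(K(a+b)).\tag{12}$$

Take $c_j=1/K$ in (4). Since $\Phi$ is homogeneous and Lipschitz, (5), (11) and (12) give $m\ge(1-\delta-o(1))m^*$. Finally, $\delta$ is arbitrary. ■

### D. Fixed Error Floors and Exact Recovery

We first restate our result in the form of Theorem 1.

**Corollary 1.** *Fix $L$, $\alpha>0$ and $\epsilon,\delta\in(0,1)$, and let $K\to\infty$ with $K=o(n)$. There is a scheme with*

$$m\le\frac{K\ln(n/K)}{H_L}+\delta K\ln n$$

*tests such that, with probability at least $1-n^{-\alpha}-e^{-\Omega(K)}$, we have $\hat S\subseteq S$ and $|S\setminus\hat S|\le\epsilon K$. It decodes in time $\mathcal O(K\log n)$, and its tables are built in time $(\log n)^{\mathcal O(1)}$.*

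With $\alpha=2$, the failure probability is below $K/n^2$ once $K$ exceeds a sufficiently large multiple of $\log n$.

*Proof:* Let $\epsilon_1,\delta_1>0$ be small constants. Apply Theorem 2 with error floor $1/\min\{K,a\}$, for which $m^*=(1+o(1))Ka/H_L$. The theorem holds along every sequence satisfying (2). So whenever $k$ and $n_1/k$ exceed suitable constants, there is a scheme for at most $k$ defective items among $n_1$ with error floor $\epsilon_1$ and at most $(1+\delta_1)k\ln(n_1/k)/H_L$ tests.

Fix a large constant $k$. Place the items by a random injection into $\nu=\lceil(1+\delta_1)K/k\rceil$ groups of $n_1=\lceil n/\nu\rceil$ slots. Run an independent copy of this scheme on each group, and let $S_1$ be the union of the outputs. For large $n$ this uses at most $(1+3\delta_1)Ka/H_L$ tests.

By Chebyshev's inequality, a group has more than $k$ defective items with probability at most $4/(\delta_1^2k)$. By Cauchy–Schwarz, its expected error is then at most $2\epsilon_1k$ in all, if $k$ is large. Thus $\mathbb E|S_1\triangle S|\le5\epsilon_1K$.

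Reveal the slots of the defective items one at a time, and then the randomness of each group. The error of a group is always within $2k$ of its number of defective items, and exchanging two slots affects at most two groups. The Doob martingale therefore has increments $\mathcal O(k)$. Azuma's inequality gives $|S_1\triangle S|\le6\epsilon_1K$ with probability $1-e^{-\Omega(K)}$. Condition on this event, with $6\epsilon_1\le\epsilon/2$.

To remove false positives, add $D'$ rows of $W=\lceil64K/\epsilon\rceil$ tests, where $D'=\lfloor\delta K\ln n/(2W)\rfloor=\Theta(\ln n)$. Each item joins one uniformly random test per row. Keep $i\in S_1$ if, in at least half the rows, its test is nonzero and contains no other member of $S_1$.

A non-defective item passes in a row only if it meets $S\setminus S_1$, which has probability at most $\epsilon_1$. So some non-defective item is kept with probability at most $2K\,2^{D'}\epsilon_1^{D'/2}$. This is at most $n^{-\alpha}$ for small $\epsilon_1$.

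The number of placements of members of $S_1$ into a test already used by $S_1$ is dominated by $\mathrm{Bin}(2KD',\epsilon/32)$. It is at most $\epsilon KD'/8$ with probability $1-e^{-\Omega(K)}$. In that case at most $\epsilon KD'/4$ placements share a test, so at most $\epsilon K/2$ defective items are discarded. Taking $\delta_1$ small gives the stated number of tests. ■

For exact recovery, put $\theta_L=G(\lambda^*)/(G(\lambda^*)+H_L)$. Part 2) below adds a second batch of tests to correct an approximate answer, as in [12]. That batch uses polynomial signatures in the manner of Kautz and Singleton [17].

**Corollary 2.** *Fix $L$, $\delta>0$ and $\theta\in(0,1)$, and let $K=\lfloor n^\theta\rfloor$. There are schemes with $\Pr(\hat S=S)\to1$ and decoding time $\mathcal O(K\log n)$ in each of the following settings.*

1. *The scheme has at most $(1+\delta)K\Phi(\ln(n/K),\ln K)$ tests, and its tables are built in time polynomial in $n$. For $\theta\le\theta_L$ this count equals $(1+\delta)K\ln(n/K)/H_L$, and no non-adaptive scheme with vanishing error probability has a leading constant below $1/H_L$.*
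2. *The scheme has at most $(1+\delta)K\big(\ln(n/K)/H_L+(\ln K)/G_L\big)$ tests, and the decoding time includes building the tables.*

*Proof:* For 1), apply Theorem 2 with $\epsilon=1/(K\ln n)$ and use Markov's inequality. For the last assertion, a scheme with vanishing error probability has a vanishing error floor once outputs of more than $2K$ items are discarded. Theorem 3, with $\epsilon$ tending to zero slowly enough, and (5) give the bound.

For 2), assume $\delta<1$ and apply Theorem 2 with $\epsilon=K^{-4c}$. Choose $c>0$ so that $4c\le\delta$ and the tables take time $\mathcal O(K)$. With probability $1-o(1)$, the output $S_1$ satisfies $|S_1\triangle S|\le K^{1-3c}$. Hash the items independently into $K$ bins. With probability $1-o(1)$, each bin contains at most $\rho=\lceil4\ln K/\ln\ln K\rceil$ members of $S\cup S_1$. Condition on these events.

*Additional tests.* Take a prime $q'\in[K^c,2K^c]$ and a constant $\kappa$ with $(q')^\kappa\ge n$. The base-$q'$ digits of $i-1$ define a polynomial $f_i$ of degree less than $\kappa$ over $\mathbb F_{q'}$. Let $\lambda$ maximize $G$, and add

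$$D'=\Big\lceil\frac{(1+\delta)\ln K}{\ln(1/p(\lambda))}\Big\rceil$$

rows, each with $\lceil K/(q'\lambda)\rceil$ right nodes of $q'$ tests. In row $d$, each bin chooses a random right node and shift, and its item $i$ joins the test given by $f_i(d)$ plus the shift. This adds $(1+\delta+o(1))K(\ln K)/G_L$ tests.

*Checking an item.* Fix a small constant $\gamma'>0$. Item $i$ *passes* if, in at least $2\gamma'D'$ rows, the result of its test exceeds the number of members of $S_1\setminus\{i\}$ in that test.

Call a row *noisy* for a bin if the bin shares its right node with another bin that meets $S_1\triangle S$. This has probability $\mathcal O(K^{-2c})$, independently over rows. So with probability $1-o(1)$, no bin has more than $\gamma'D'$ noisy rows. Also, $f_i$ agrees with the polynomial of another member of $S\cup S_1$ in its bin in at most $\kappa\rho=o(D')$ rows.

Any remaining row counts toward passing exactly when $i$ is defective and its test has fewer than $L$ defective items from other bins. In particular, no non-defective item passes.

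Summed over rows, at most $\kappa\rho K=o(KD')$ pairs of defective items have the same bin and the same polynomial value. Hence all but $o(D')$ rows have $o(K)$ such pairs. In each of those rows, the other bins hit the test of $i$ independently, with probabilities that are $o(1)$ and sum to at most $\lambda$. With probability $1-o(1)$, none of them contributes two defective items. The test therefore has at least $L$ defective items from other bins with probability at most $p(\lambda)+o(1)$.

For small $\gamma'$, the union bound used in Lemma 5 shows that a defective item has at least $4\gamma'D'$ rows with fewer than $L$ such items, except with probability $K^{-1-\delta/2}$. So all defective items pass with probability $1-o(1)$.

*Finding the candidates.* Mark each test whose result exceeds its number of members of $S_1$. Ignore right nodes with more than $\rho$ marks, and select the bins that see a mark in at least $2\gamma'D'$ rows. This takes time $\mathcal O(KD')$.

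In a row that is not noisy for a bin, all marks at its right node come from its own members of $S\setminus S_1$, so that node is not ignored. Hence at most $K^{1-3c}$ bins are selected. Each member of $S\setminus S_1$ lies in a selected bin and supplies at least $2\gamma'D'\ge\kappa$ marked points on its polynomial.

For each selected bin, interpolate through all $\kappa$-sets of its at most $\rho D'$ marked points that lie in distinct rows. This gives $(\log n)^{\mathcal O(1)}$ candidates per bin. Check these candidates and the members of $S_1$, in time $\mathcal O(D')$ each, and output those that pass. A time cutoff handles the exceptional events, and rescaling $\delta$ completes the proof. ■

By (5), the count in part 2) is at most twice that in part 1). The choice $\lambda=L/e^2$ gives $p(\lambda)\le\lambda^L/L!\le e^{-L}$, so $G_L\ge L^2/e^2$. Since $H_L\le\ln(L+1)$, the ratio of the two counts tends to one as $L$ grows with $\theta$ fixed.

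## V. Numerical Results

Table I evaluates the constants numerically. The second and third columns are the coefficients of $K\log n$ reported in [1]. The fourth is the coefficient of $K\log(n/K)$ in Corollary 1, which is the same for every fixed $\epsilon$. By Corollary 2, it is also the optimal coefficient for exact recovery when $\theta\le\theta_L$.

| $L$ | $6C(10^{-3},L)$ | $6C(10^{-10},L)$ | $(\ln2)/H_L$ | $H_L$ | $G_L$ | $\theta_L$ |
|---|---|---|---|---|---|---|
| 1 | 36.8 | 109.8 | 1.000 | 0.693 | 0.480 | 0.409 |
| 2 | 13.8 | 40.4 | 0.632 | 1.097 | 1.333 | 0.545 |
| 3 | 7.7 | 21.0 | 0.506 | 1.370 | 2.540 | 0.639 |

TABLE I: Rounded constants of [1] and of this paper.

For $L=1$, both $H$ and $G$ are maximized at $\lambda=\ln2$. Then $\Phi(a,b)=\max\{a/\ln2,\ b/\ln^22\}$, and part 1) of Corollary 2 meets the threshold of [6] for every $\theta$.

These comparisons are asymptotic, and we report no simulations. The constants hidden in the running time and in the table size grow rapidly as $\delta$ decreases.

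## VI. Conclusion

For a fixed number of levels, and under the conditions of Theorem 3, the least number of non-adaptive tests with error floor $\epsilon$ is $(1+o(1))K\Phi(\ln(n/K),\ln(1/\epsilon))$. A layered, spatially coupled sparse-graph code comes within any factor $1+\delta$ of this number and is decoded in time linear in the number of tests. Its tables have polylogarithmic size for fixed $\epsilon$ and polynomial size for exact recovery at the threshold. We leave open whether the latter tables can be avoided without the extra tests in part 2) of Corollary 2.

## References

[1] P. Abdalla, A. Reisizadeh, and R. Pedarsani, "Multilevel group testing via sparse-graph codes," in *Asilomar Conference on Signals, Systems, and Computers*, 2017.

[2] R. Dorfman, "The detection of defective members of large populations," *Annals of Mathematical Statistics*, vol. 14, no. 4, pp. 436–440, 1943.

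[3] M. Aldridge, O. Johnson, and J. Scarlett, "Group testing: An information theory perspective," *Foundations and Trends in Communications and Information Theory*, vol. 15, no. 3–4, pp. 196–392, 2019.

[4] A. Emad and O. Milenkovic, "Semi-quantitative group testing," in *IEEE International Symposium on Information Theory*, 2012, pp. 1847–1851.

[5] K. Lee, K. Chandrasekher, R. Pedarsani, and K. Ramchandran, "SAFFRON: A fast, efficient, and robust framework for group testing based on sparse-graph codes," *IEEE Transactions on Signal Processing*, vol. 67, no. 17, pp. 4649–4664, 2019.

[6] A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth, and P. Loick, "Optimal group testing," *Combinatorics, Probability and Computing*, vol. 30, no. 6, pp. 811–848, 2021.

[7] M. Cheraghchi and V. Nakos, "Combinatorial group testing and sparse recovery schemes with near-optimal decoding time," in *IEEE Symposium on Foundations of Computer Science*, 2020, pp. 1203–1213.

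[8] E. Price and J. Scarlett, "A fast binary splitting approach to non-adaptive group testing," in *APPROX/RANDOM*, 2020, pp. 13:1–13:20.

[9] H.-P. Wang, R. Gabrys, and V. Guruswami, "Quickly-decodable group testing with fewer tests: Price–Scarlett and Cheraghchi–Nakos's nonadaptive splitting with explicit scalars," arXiv:2405.16370, 2024.

[10] R. van der Hofstad, N. Müller, and C. Riddlesden, "An information-theoretic analysis of threshold group testing," arXiv:2606.11353, 2026.

[11] A. Coja-Oghlan, R. van der Hofstad, L. Krieg, N. Müller, C. Riddlesden, and O. Scheftelowitsch, "Algorithms for threshold group testing," arXiv:2606.27127, 2026.

[12] T.-K. Tran, D. McMorrow, and J. Scarlett, "Group testing with selectable thresholds," arXiv:2607.14448, 2026.

[13] M. Sipser and D. A. Spielman, "Expander codes," *IEEE Transactions on Information Theory*, vol. 42, no. 6, pp. 1710–1722, 1996.

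[14] M. Aldridge, "Individual testing is optimal for nonadaptive group testing in the linear regime," *IEEE Transactions on Information Theory*, vol. 65, no. 4, pp. 2058–2061, 2019.

[15] A. D. Barbour and P. Hall, "On the rate of Poisson convergence," *Mathematical Proceedings of the Cambridge Philosophical Society*, vol. 95, pp. 473–480, 1984.

[16] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proceedings of the Cambridge Philosophical Society*, vol. 56, pp. 13–20, 1960.

[17] W. Kautz and R. Singleton, "Nonrandom binary superimposed codes," *IEEE Transactions on Information Theory*, vol. 10, no. 4, pp. 363–377, 1964.
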